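\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{inftheorem}{Informal Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\vu}{\bm{u}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\eps}{\epsilon}

\title{Last-Iterate Convergence beyond the Euclidean Norm:\\
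High-Resolution Dynamics versus Explicit Optimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The high-resolution differential equation (HRDE) of optimistic gradient descent ascent (OGDA)
solves monotone equations at the last-iterate rate $O(1/\sqrt t)$. Its Jacobian-free form involves
only averaging and evaluations of the operator, which suggests applying it to operators that are
monotone with respect to a non-Euclidean norm. We ask whether it still converges, and whether it
still predicts the behavior of the algorithm.

We prove that the rate $O(1/\sqrt t)$ holds in \emph{every} norm, with a universal constant.
No explicit method with constant coefficients shares this property. For each consistent and strongly
stable method of this kind, including OGDA, extragradient (EG) and lookahead, and for each step size,
we construct a smooth $1$-Lipschitz operator, strongly monotone in the spectral norm, on which the
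method has an attracting spurious cycle. The $\ell_\infty$ norm is an intermediate case that
separates the methods: OGDA keeps the last-iterate rate $O(1/\sqrt n)$, whereas the worst-case rate
of EG is no better than $1/\log n$, even for the best iterate.
\end{abstract}

\noindent\textbf{Keywords:} High-resolution differential equations, last-iterate convergence,
non-Euclidean monotone operators, optimistic gradient, extragradient.

\noindent\textbf{2020 Mathematics Subject Classification:} 47H06, 47J25, 65L20, 90C30.

\section{Introduction}\label{sec:intro}

We study how much of the convergence theory of saddle-point optimizers depends on the inner product.
The problem is to solve an equation given by a vector field $V:\R^d\to\R^d$:
\begin{equation}\tag{EQ}\label{eq:problem}
\text{find }\vz^\star\quad\text{such that}\quad V(\vz^\star)=0 .
\end{equation}
For a convex-concave zero-sum game with payoff $f$ one takes $V=(\nabla_xf,-\nabla_yf)$. This field
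is monotone, which means that the flow $\dot\vz=-V(\vz)$ does not increase Euclidean distances.

Many equilibrium problems have the same property in a different norm. The Shapley operator $T$ of a
zero-sum stochastic game is nonexpansive in $\ell_\infty$, and hence so is the flow of $V=\Id-T$.
Weighted $\ell_1$ and $\ell_\infty$ norms arise for recurrent networks \cite{DJPB}. In each of these
cases we call $V$ \emph{monotone with respect to the norm}. The flow of such a field need not
converge, as bilinear games show, so some correction is needed to solve \eqref{eq:problem}.

Chavdarova, Jordan and Zampetakis \cite{CJZ} derived high-resolution differential equations (HRDEs)
that retain the corrections made by the standard optimizers. They proved that the HRDE of optimistic
gradient descent ascent (OGDA) satisfies $\norm{V(\vz(t))}_2=O(1/\sqrt t)$ on Euclidean monotone
problems. They also wrote this equation without the Jacobian, and observed that an Euler step of the
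resulting system is OGDA again, now expressed through midpoints. Their Lyapunov functions rely on
the inner product, but the Jacobian-free system only averages points and follows the field. This
leads to two questions:
\begin{enumerate}
\item \emph{Does the HRDE of OGDA converge whenever $V$ is monotone with respect to some norm, and
at what rate?}
\item \emph{If it does, is the same true of OGDA, or of any other explicit method with a small
constant step size?}
\end{enumerate}

The answer to the first question is yes, with the Euclidean rate and a constant that depends on
neither the norm nor the dimension (\S\ref{sec:hrde}). The answer to the second is no, for OGDA and
for all of its constant-coefficient relatives (\S\ref{sec:cycles}). Thus the agreement between the
HRDE and the algorithm depends on the geometry. The agreement does persist in $\ell_1$ and
$\ell_\infty$, and in $\ell_\infty$ it gives OGDA an exponential advantage over extragradient (EG)
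in iteration complexity (\S\ref{sec:linfty}).

\subsection{Related work}

\textbf{Euclidean results.}
HRDEs were introduced for minimization by Shi et al.\ \cite{SDJS}, and Lu \cite{Lu} developed a
different hierarchy of models for min-max methods. The last-iterate rate $O(1/\sqrt n)$ for
Lipschitz monotone operators was proved for EG by Gorbunov et al.\ \cite{GLG}, and for OGDA by
Gorbunov et al.\ \cite{GTG} and Cai et al.\ \cite{COZ}. Matching lower bounds are due to Golowich
et al.\ \cite{GPDO,GPD}. Time-dependent coefficients permit faster rates, both for optimistic
dynamics in Hilbert space \cite{BCN} and for anchored iterations of nonexpansive maps in normed
spaces \cite{SS}. All dynamics and methods considered here have constant coefficients.

\textbf{Other norms.}
Monotonicity with respect to a norm is the classical notion of accretivity \cite{CL}. Davydov
et al.\ \cite{DJPB} develop it as a framework for algorithms. They show that the forward step is
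nonexpansive for small steps in weighted $\ell_1$ and $\ell_\infty$ norms. For a general norm their
guarantee for the forward step needs strong monotonicity and a step size tuned to it. Baillon and
Bruck \cite{BB} and Cominetti et al.\ \cite{CSV} proved the rate $O(1/\sqrt n)$ for averaged
iterations of a nonexpansive map in any normed space. This does not cover the first question, since
$\Id-hV$ may be expansive for all $h>0$. We do borrow their idea of bounding the distances between
all pairs of iterates recursively; a related device appears in Crandall and Liggett \cite{CL}.
Eliminating the auxiliary variable turns the HRDE into a nonlinear Volterra equation of the kind
whose asymptotic behavior was studied by Cl\'ement and Nohel \cite{CN}.

\textbf{Negative results.}
Contractivity in arbitrary norms is known to be a severe requirement on a numerical integrator
\cite{Spijker}. Its failure does not exclude convergence, however: the EG step can be expansive in
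the Euclidean norm \cite{GLG}. Chidume and Mutangadura \cite{CM} showed that the Mann iteration can
fail for Lipschitz pseudocontractions in the Euclidean plane, a setting in which EG succeeds. The
spurious cycles of Hsieh et al.\ \cite{HMC} are attractors of the underlying flow, whereas in our
examples the flow is a strict contraction. Cycles were used to certify non-convergence of
first-order methods by Lessard et al.\ \cite{LRP} and Goujaud et al.\ \cite{GDT}. In our
constructions we assign one coordinate, or one block, to each pair of queries and then extend a
partially defined Lipschitz map. We take this technique from Bravo and Cominetti \cite{BC}.

\subsection{Overview of contributions}

Table~\ref{tab:summary} places our results next to the known ones. The first concerns continuous
time.

\begin{inftheorem}[see Theorem~\ref{thm:hrde}]
In every norm, the HRDE of OGDA has last-iterate rate $O(1/\sqrt t)$ on monotone problems and a
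geometric rate on strongly monotone problems.
\end{inftheorem}

The second shows that explicit discretization destroys this property, however many stages or stored
vectors are used.

\begin{inftheorem}[see Theorem~\ref{thm:cycles}]
Every consistent, strongly stable explicit method with constant coefficients has, for every step
size, an attracting spurious cycle on some smooth $1$-Lipschitz problem that is strongly monotone in
the spectral norm.
\end{inftheorem}

The third distinguishes two methods whose Euclidean rates coincide.

\begin{inftheorem}[see Theorems~\ref{thm:ogda} and~\ref{thm:eg}]
On Lipschitz problems that are monotone in $\ell_\infty$, OGDA reaches residual $\eps$ in
$O(1/\eps^2)$ iterations, while EG can require $\exp(\Omega(1/\eps))$.
\end{inftheorem}

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
 & $\ell_2$ & $\ell_\infty$ & Arbitrary norm\\
\midrule
HRDE of OGDA & $O(1/\sqrt t)$ \cite{CJZ} & $O(1/\sqrt t)$, Thm.~\ref{thm:hrde}
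  & $O(1/\sqrt t)$, Thm.~\ref{thm:hrde}\\
OGDA & $O(1/\sqrt n)$ \cite{GTG,COZ} & $O(1/\sqrt n)$, Thm.~\ref{thm:ogda}
  & can cycle, Thm.~\ref{thm:cycles}\\
EG & $O(1/\sqrt n)$ \cite{GLG} & $\Omega(1/\log n)$, Thm.~\ref{thm:eg}
  & can cycle, Thm.~\ref{thm:cycles}\\
GDA & can diverge & $O(1/\sqrt n)$ \cite{DJPB,CSV} & can diverge\\
\bottomrule
\end{tabular}
\caption{Dimension-free worst-case behavior of the residual on Lipschitz monotone problems, for a
small constant step size. The residual is measured in the norm in which the operator is monotone.}
\label{tab:summary}
\end{table}

\noindent\textbf{Outline.} \S\ref{sec:prelim} fixes the setting.
\S\ref{sec:hrde}--\S\ref{sec:linfty} state the results and explain the ideas behind them. The proofs
are in Appendices~\ref{app:hrde}--\ref{app:linfty}, which can be read independently.

\section{Preliminaries}\label{sec:prelim}

\textbf{Notation.} Unless specified otherwise, $\norm{\cdot}$ is an arbitrary norm on $\R^d$, and
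Lipschitz constants refer to it. A map is nonexpansive if it is $1$-Lipschitz. We write $J$ for the
Jacobian of $V$, $\one$ for an all-ones vector, and $\mathbb S^D$ for the real symmetric $D\times D$
matrices. The spectral norm on $\mathbb S^D$ is the largest absolute value of an eigenvalue.

\begin{definition}\label{def:monotone}
Let $\mu\ge0$. The operator $V$ is \emph{$\mu$-monotone with respect to $\norm\cdot$} if
\[
\norm{\vz-\vz'+h\big(V(\vz)-V(\vz')\big)}\ge(1+h\mu)\norm{\vz-\vz'}
\qquad\text{for all }\vz,\vz'\text{ and }h\ge0 .
\]
We say \emph{monotone} if this holds with $\mu=0$, and \emph{strongly monotone} if it holds with
some $\mu>0$.
\end{definition}

In the Euclidean norm this is equivalent to
$\langle\vz-\vz',V(\vz)-V(\vz')\rangle\ge\mu\norm{\vz-\vz'}_2^2$.

\begin{assumption}\label{asm:basic}
The operator $V$ is locally Lipschitz, is monotone with respect to $\norm\cdot$, and has a zero
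$\vz^\star$.
\end{assumption}

We will use McShane's theorem \cite{McShane}: a real-valued Lipschitz function on a subset of a
metric space extends to the whole space with the same Lipschitz constant.

\subsection{Saddle-point optimizers}

With step size $\gamma>0$, gradient descent ascent, extragradient \cite{Korpelevich} and the
optimistic method \cite{Popov} are
\begin{align}
\vz_{n+1}&=\vz_n-\gamma V(\vz_n),\tag{GDA}\\
\vz_{n+1}&=\vz_n-\gamma V\big(\vz_n-\gamma V(\vz_n)\big),\tag{EG}\label{eq:eg}\\
\vz_{n+1}&=\vz_n-2\gamma V(\vz_n)+\gamma V(\vz_{n-1}),\qquad \vz_{-1}=\vz_0 .
\tag{OGDA}\label{eq:ogda}
\end{align}
The lookahead method LA$k$-GDA \cite{LA} takes $k$ steps of GDA from $\vz_n$ and moves a fraction
$\alpha\in(0,1]$ of the way to the resulting point.

\subsection{The HRDE of OGDA}

The HRDE derived in \cite{CJZ} is $\frac\gamma2\ddot\vz+\dot\vz=-V(\vz)-\gamma J(\vz)\dot\vz$.
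Following a technique of Attouch et al.\ \cite{AMR}, that paper removes the Jacobian by a change of
variables. With $\vu=\vz+\gamma\dot\vz+2\gamma V(\vz)$, which is $-\bm w$ in the notation of
\cite{CJZ}, the equation becomes
\begin{equation}\tag{OGDA-HRDE}\label{eq:hrde}
\gamma\dot\vz=\vu-\vz-2\gamma V(\vz),\qquad \gamma\dot\vu=\vz-\vu .
\end{equation}
We work with this form, which does not require $V$ to be differentiable. The corresponding form of
the algorithm, also from \cite{CJZ}, uses $\vu_n=\vz_n+2\gamma V(\vz_{n-1})$:
\begin{equation}\tag{OGDA-S}\label{eq:ogdas}
\vu_{n+1}=\tfrac12(\vz_n+\vu_n),\qquad \vz_{n+1}=\tfrac12(\vz_n+\vu_n)-2\gamma V(\vz_n).
\end{equation}

\section{Last-iterate convergence of OGDA-HRDE in arbitrary norms}\label{sec:hrde}

The system \eqref{eq:hrde} does not refer to a norm, so the following guarantee applies
simultaneously to every norm in which $V$ is monotone.

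\begin{theorem}\label{thm:hrde}
Let Assumption~\ref{asm:basic} hold and let $\gamma>0$. For any initial condition $(\vz_0,\vu_0)$,
the system \eqref{eq:hrde} has a unique global solution, and $\vz(t)$ converges to a zero of $V$.
With $R=\max\{\norm{\vz_0-\vz^\star},\norm{\vu_0-\vz^\star}\}$, we have for all $t>0$
\[
\norm{V(\vz(t))}\le\frac{4.5\,R}{\sqrt{\gamma t}}+\frac12e^{-t/\gamma}\norm{\dot\vz(0)} .
\]
If $V$ is $\mu$-monotone with $\mu>0$, then $\norm{\vz(t)-\vz^\star}\le Re^{-\rho t}$, where
$1/\rho=1/\mu+\gamma$.
\end{theorem}

The Lyapunov function $\max\{\norm{\vz-\vz^\star},\norm{\vu-\vz^\star}\}$ is nonincreasing in every
norm. Unlike its quadratic counterpart, it comes with no dissipation term when $\mu=0$. We therefore
compare the trajectory with its own time shifts. This gives three coupled integral inequalities,
which admit an explicit supersolution. See Appendix~\ref{app:hrde} for the proof.

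\begin{remark}[Comparison with the Euclidean bound]
For $L$-Lipschitz $V$, the bound in \cite{CJZ} is
$O(1+\gamma L)\norm{\vz_0-\vz^\star}_2/\sqrt{\gamma t}$. The initialization $\dot\vz(0)=0$ gives
$R\le(1+2\gamma L)\norm{\vz_0-\vz^\star}$, so the same bound holds in every norm. The initialization
$\vu_0=\vz_0$ gives
\[
\norm{V(\vz(t))}\le\frac{4.5\norm{\vz_0-\vz^\star}}{\sqrt{\gamma t}}+e^{-t/\gamma}\norm{V(\vz_0)},
\]
in which no Lipschitz constant appears.
\end{remark}

\begin{remark}[Tightness]
Let $\gamma=1$, $t\ge1$ and $\sigma=t^{-1/2}$, and consider the bilinear field $V(z)=i\sigma z$ on
$\mathbb C=\R^2$. The system has the eigenvalue $-1-i\sigma+\sqrt{1-\sigma^2}$, whose real part is
at least $-\sigma^2$ and whose eigenvector satisfies $|u|=|z|$. Along this mode
$|V(z(t))|\ge R/(e\sqrt t)$.
\end{remark}

\section{Spurious cycles of explicit methods}\label{sec:cycles}

We treat the second question for the explicit general linear methods of numerical analysis
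\cite{Butcher}. Such a method stores $m$ vectors and makes $s$ queries to $V$ per iteration.

\begin{definition}\label{def:method}
An \emph{explicit stationary method} is given by real matrices $U,A,M,B$, with $A$ strictly lower
triangular, and a vector $v\in\R^m$. From a point $\vz_0$ it sets
$\vz_{0,k}=\vz_0-\gamma v_kV(\vz_0)$ and iterates
\begin{equation}\tag{ESM}\label{eq:esm}
\begin{aligned}
\vy_{n,i}&=\textstyle\sum_kU_{ik}\vz_{n,k}-\gamma\sum_{j<i}A_{ij}V(\vy_{n,j}),&&i=1,\dots,s,\\
\vz_{n+1,k}&=\textstyle\sum_lM_{kl}\vz_{n,l}-\gamma\sum_jB_{kj}V(\vy_{n,j}),&&k=1,\dots,m .
\end{aligned}
\end{equation}
We require \emph{strong stability}: $1$ is an algebraically simple eigenvalue of $M$, and the other
eigenvalues have modulus less than $1$. We also require \emph{consistency}: $U\one=\one$,
$M\one=\one$ and $b:=\zeta^\top B\one>0$, where $\zeta^\top M=\zeta^\top$ and $\zeta^\top\one=1$.
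\end{definition}

Consistency says that the low-resolution ODE of the method is $\dot\vz=-bV(\vz)$. The methods GDA,
EG and LA$k$-GDA have $m=1$ and $s=1,2,k$, respectively. By \eqref{eq:ogdas}, OGDA has $m=2$, $s=1$,
$U=(1,0)$, $M=\frac12\one\one^\top$, $B=(2,0)^\top$ and $v=(0,-2)^\top$. The class also contains all
consistent explicit Runge--Kutta methods, and the momentum methods with momentum in $(-1,1)$. The
individual coefficients may have either sign.

\begin{theorem}\label{thm:cycles}
Fix an explicit stationary method and any $\gamma,L>0$. There exist $D\ge1$ and a $C^\infty$
operator $V:\mathbb S^D\to\mathbb S^D$ with the following properties.
\begin{enumerate}
\item[(i)] In the spectral norm, $V$ is $L$-Lipschitz and strongly monotone, and it has a unique
zero. The same holds in every Schatten norm with sufficiently large exponent.
\item[(ii)] For all $\vz_0$ in a nonempty open set, the queries $\vy_{n,i}$ approach one and the
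same nonconstant periodic sequence, and $\inf_{n,i}\norm{V(\vy_{n,i})}>0$.
\end{enumerate}
\end{theorem}

On this operator, \eqref{eq:hrde} converges geometrically from every initial condition by
Theorem~\ref{thm:hrde}. For the discrete method, even the best residual stays away from zero.

The operator has the form
\[
V(X)=\nu\big(X-T(X)\big)+KX-XK,
\]
where $K$ is skew-symmetric and $T$ is a contraction with values in the diagonal matrices. Regard
the values of $T$ as the input to a linear recursion. Because the method is explicit, its response
to a step in the input is a \emph{polynomial} in the commutator with $K$. For a suitable $K$, any
nonconstant polynomial in this commutator maps some positive semidefinite matrix to an indefinite
one. The resulting overshoot lets the method stretch distances by a fixed amount. When the input
moves around a circle of length $N$, the recursion shrinks distances by only $O(1/N)$. For large $N$
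the overshoot prevails and sustains the motion. Appendix~\ref{app:cycles} gives the proof.

\begin{remark}[Scope]
The step size is fixed before the operator, as in any guarantee of the form ``$\gamma\le c/L$
suffices.'' The dimension and the monotonicity constant $\mu$ depend on the method and on $\gamma L$.
On the same operator, GDA converges with a step size tuned to $\mu$, and the implicit proximal point
method converges with any step size \cite[Lemmas 19 and 22]{DJPB}.
\end{remark}

\begin{remark}[Eigenvalue tests do not detect the failure]
In any norm, the eigenvalues of the Jacobian of a strongly monotone $L$-Lipschitz operator lie in
$\{\operatorname{Re}\lambda>0,\ |\lambda|\le L\}$, exactly as in the Euclidean case. If a method
converges on all affine problems of this kind in the Euclidean norm, it therefore does so in every
norm.
\end{remark}

\section{Case study: OGDA and EG in the $\ell_\infty$ norm}\label{sec:linfty}

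When a short forward step is nonexpansive, \eqref{eq:ogdas} is an averaged iteration on the product
space. The theorem of Baillon and Bruck \cite{BB,CSV} then shows that OGDA matches its HRDE. Similar
rewritings of multistep methods as convex combinations were used by Hundsdorfer et al.\ \cite{HRS}.

\begin{theorem}\label{thm:ogda}
Let $V(\vz^\star)=0$ and let $\Id-8\gamma V$ be nonexpansive. Then the iterates of \eqref{eq:ogda}
satisfy
\[
\norm{V(\vz_n)}\le\frac{3\norm{\vz_0-\vz^\star}}{\gamma\sqrt n}\qquad(n\ge1).
\]
The nonexpansiveness hypothesis holds if $V$ is monotone and $L$-Lipschitz in a diagonally weighted
$\ell_1$ or $\ell_\infty$ norm and $\gamma\le1/(8L)$.
\end{theorem}

No polynomial rate is possible for EG, however small its step size.

\begin{theorem}\label{thm:eg}
For all $\gamma,L>0$ there is $c>0$, depending only on $\gamma L$, with the following property. For
every integer $N\ge8$ there exist a dimension $d=O(N^2)$, an operator $V$ on $\R^d$ that is monotone
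and $L$-Lipschitz in $\ell_\infty$, a zero $\vz^\star$ of $V$, and a point $\vz_0\ne\vz^\star$, such
that the iterates of \eqref{eq:eg} satisfy
\[
\min_{0\le n\le N}\norm{V(\vz_n)}_\infty\ge\frac{c\,\norm{\vz_0-\vz^\star}_\infty}{\gamma\log N}.
\]
\end{theorem}

For $\gamma V=k(\Id-T)$, an EG step gives the value $T(\vz_n)$ the negative weight $-k^2$. Our
example uses this weight to keep the iterates moving at nearly constant speed for $N$ steps inside a
cube of side $O(\log N)$. Both theorems are proved in Appendix~\ref{app:linfty}.

\section{Discussion}

The HRDE of OGDA converges at the Euclidean rate as soon as the flow of $V$ is nonexpansive in some
norm. The algorithm follows its HRDE in $\ell_1$, $\ell_2$ and $\ell_\infty$. It is the only one of
GDA, EG and OGDA that has a dimension-free polynomial rate in all three. In the spectral norm,
neither OGDA nor any other explicit stationary method follows the HRDE.

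Our lower bounds leave some questions open. The dimension in Theorem~\ref{thm:cycles} and the
admissible Schatten exponents depend on $\gamma L$. We do not know whether a small step size
suffices for OGDA in each fixed finite-dimensional normed space, or in $\ell_p$ for a fixed
$p\notin\{1,2,\infty\}$. We also prove no upper bound matching Theorem~\ref{thm:eg}, so EG may have
no dimension-free rate in $\ell_\infty$ at all.

\appendix

\section{Proof of Theorem \ref{thm:hrde}: Convergence of OGDA-HRDE}\label{app:hrde}

Replacing $t$ by $t/\gamma$ and $V$ by $\gamma V$, and translating, we may assume that $\gamma=1$
and $\vz^\star=0$.

\subsection{Boundedness and the strongly monotone case}

\begin{lemma}\label{lem:compare}
Let $V$ be $\mu$-monotone, and let $\vx,\vy$ be $C^1$ curves with $\dot\vx=\bm p-\vx-2V(\vx)$ and
$\dot\vy=\bm q-\vy-2V(\vy)$. Then for almost every $t$,
\[
\tfrac{d}{dt}\norm{\vx-\vy}\le\norm{\bm p-\bm q}-(1+2\mu)\norm{\vx-\vy}.
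\]
\end{lemma}

\begin{proof}
Put $\bm e=\vx-\vy$. As $h\downarrow0$,
\[
\bm e(t-h)=(1+h)\bm e+2h\big(V(\vx)-V(\vy)\big)-h(\bm p-\bm q)+o(h),
\]
with the right side evaluated at $t$. By Definition~\ref{def:monotone},
$\norm{\bm e(t-h)}\ge(1+h+2h\mu)\norm{\bm e(t)}-h\norm{\bm p-\bm q}-o(h)$. This gives the claim
wherever the locally Lipschitz function $\norm{\bm e}$ is differentiable.
\end{proof}

Apply the lemma with $\vy=\bm q=0$, first to $\vz$, and then to $\vu$ with the zero operator. Almost
everywhere,
\[
\tfrac d{dt}\norm\vz\le\norm\vu-(1+2\mu)\norm\vz,\qquad \tfrac d{dt}\norm\vu\le\norm\vz-\norm\vu .
\]
Let $\LL_\mu=\max\{\norm\vz,\norm\vu/(1+\mu)\}$. Considering whichever term attains the maximum
gives $\dot\LL_\mu\le-\frac\mu{1+\mu}\LL_\mu$ almost everywhere. This is the claimed geometric rate.
With $\mu=0$ it shows that $\LL_0$ is nonincreasing. Hence $\vz$ and $\vu$ remain in the ball of
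radius $R$, and the unique local solution is global.

\subsection{Comparison of the trajectory with its time shifts}

For $s,\Delta\ge0$ define
\[
a(s,\Delta)=\norm{\vz(s+\Delta)-\vz(s)},\quad
b(s,\Delta)=\norm{\vu(s+\Delta)-\vu(s)},\quad
c(s,\Delta)=\norm{\vz(s+\Delta)-\vu(s)} .
\]
All three are at most $2R$, and they satisfy
\begin{align}
a(s,\Delta)&\le e^{-s}a(0,\Delta)+\int_0^se^{-r}\,b(s-r,\Delta)\,dr,\label{eq:a}\\
b(s,\Delta)&\le\int_0^\Delta e^{-r}\,c(s,\Delta-r)\,dr,\label{eq:b}\\
c(s,\Delta)&\le2Re^{-s}+\int_0^se^{-r}\,a(s-r,\Delta+r)\,dr.\label{eq:c}
\end{align}
Indeed, \eqref{eq:a} is Lemma~\ref{lem:compare} for $\vz(\cdot+\Delta)$ and $\vz$, after
integration. The other two follow from the triangle inequality and the convex combinations
\[
\vu(s+\Delta)=e^{-\Delta}\vu(s)+\int_0^\Delta e^{-r}\vz(s+\Delta-r)\,dr,\qquad
\vu(s)=e^{-s}\vu_0+\int_0^se^{-r}\vz(s-r)\,dr .
\]

Fix $t>0$, and put $\lambda=1/t$ and $\bar R=2R/(1-e^{-1})$. Let $x\in(0,1)$ be the solution of
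\begin{equation}\label{eq:x}
x(x+\lambda)=1+\lambda-\frac1{1+\lambda},\qquad\text{equivalently}\qquad
(1-x)(1+\lambda)(1+\lambda+x)=1 .
\end{equation}

\begin{lemma}\label{lem:barrier}
For $0\le s\le t$ we have $\norm{\dot\vu(s)}\le\bar R\big(1-(1-x)e^{-\lambda(t-s)}\big)$.
\end{lemma}

\begin{proof}
For $-\infty<s\le t$ and $\Delta\ge0$, let $E(s,\Delta)=e^{-\lambda(t-s)-x\Delta}$ and
\[
\bar a=\bar R\Big(1-\frac E{1+\lambda}\Big),\qquad \bar b=\bar R(1-E),\qquad
\bar c=\bar R\big(1-(1-x)E\big).
\]
Direct integration, using \eqref{eq:x} in the last line, gives
\begin{align*}
\bar a(s,\Delta)&=\int_0^\infty e^{-r}\,\bar b(s-r,\Delta)\,dr,\\
\bar b(s,\Delta)&=\int_0^\Delta e^{-r}\,\bar c(s,\Delta-r)\,dr+\bar Re^{-\Delta}\big(1-E(s,0)\big),\\
\bar c(s,\Delta)&=\int_0^\infty e^{-r}\,\bar a(s-r,\Delta+r)\,dr .
\end{align*}
We have $E\le1$ everywhere. For $s\le0$ we have $E\le e^{-1}$, so that $\bar a,\bar b\ge2R$ there.
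Hence, on $[0,t]\times[0,\infty)$, the barred functions satisfy \eqref{eq:a}--\eqref{eq:c} with the
inequalities reversed and with $2R$ in place of $a(0,\Delta)$.

Let $\delta_a,\delta_b,\delta_c$ be the suprema of the positive parts of $a-\bar a$, $b-\bar b$,
$c-\bar c$ over this set. They are finite, and subtraction gives
\[
\delta_a\le(1-e^{-t})\delta_b,\qquad \delta_b\le\delta_c,\qquad \delta_c\le\delta_a .
\]
So all three vanish. In particular, $\norm{\dot\vu(s)}=c(s,0)\le\bar c(s,0)$.
\end{proof}

\subsection{The rate}

Lemma~\ref{lem:barrier} gives $\norm{\dot\vu(t)}\le\bar Rx$. Divide \eqref{eq:a} by $\Delta$ and let
$\Delta\downarrow0$, using $b(s,\Delta)\le2R\Delta$ for dominated convergence. The lemma then gives
\[
\norm{\dot\vz(t)}\le e^{-t}\norm{\dot\vz(0)}+\int_0^te^{-r}\norm{\dot\vu(t-r)}dr
\le e^{-t}\norm{\dot\vz(0)}+\bar R\,\frac{x+\lambda}{1+\lambda}.
\]
We claim that $x+\frac{x+\lambda}{1+\lambda}\le\sqrt{8\lambda}$. For $\lambda>3$ this holds because
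the left side is at most $2$. For $\lambda\le3$ the left side is at most $2x+\lambda$, and
\eqref{eq:x} gives $(2x+\lambda)^2=8\lambda+\lambda^2-\frac{4\lambda^2}{1+\lambda}\le8\lambda$.
Since $2V(\vz)=-\dot\vz-\dot\vu$, we obtain
\[
\norm{V(\vz(t))}\le\tfrac12e^{-t}\norm{\dot\vz(0)}+\bar R\sqrt{2/t},
\qquad\text{where }\sqrt2\,\bar R\le4.5\,R .
\]

Finally, take $t_j\to\infty$ such that $\vz(t_j)$ converges to some $\bar\vz$. Then $V(\bar\vz)=0$.
Also $\vu(t_j)\to\bar\vz$, because $\norm{\vz(t)-\vu(t)}\le\bar Rx\to0$. The function $\LL_0$
centered at $\bar\vz$ is nonincreasing and tends to zero along $(t_j)$, so $\vz(t)\to\bar\vz$. \qed

\medskip
Only the last paragraph uses finite dimension. Both rate estimates hold in any Banach space.

\section{Proof of Theorem \ref{thm:cycles}: Spurious cycles}\label{app:cycles}

Dividing $A,B,v$ by $b$, and replacing $V$ by $\gamma bV$ and $L$ by $\gamma bL$, we may assume that
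$\gamma=b=1$. We index the queries by $p=(n,i)$, and write $p=\ast$ for the query $\vz_0$ made at
initialization. Norms of symmetric matrices are spectral norms.

\subsection{The linear response of the method}\label{app:linear}

A \emph{forced run} with parameter $\lambda$ and input $(f_p)$ is a run of \eqref{eq:esm} in which
$V(y_p)$ is replaced by the \emph{answer} $\lambda y_p-f_p$. In the scalar case it satisfies
\[
y_n=(I+\lambda A)^{-1}(Uz_n+Af_n),\qquad z_{n+1}=M(\lambda)z_n+B(I+\lambda A)^{-1}f_n,
\]
where $M(\lambda)=M-\lambda B(I+\lambda A)^{-1}U$. Since $A$ is nilpotent, all coefficients are
polynomials in $\lambda$. Let $w_p(\lambda)$ be the $p$-th query of the run with zero input and
initial point $1$. It is a polynomial with $w_p(0)=1$.

The simple eigenvalue $1$ of $M$ perturbs to an eigenvalue $1-\lambda+O(\lambda^2)$ of $M(\lambda)$.
We can therefore fix $\nu\in(0,L/3)$ such that $M(\nu)$ has spectral radius less than $1$. By
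avoiding a countable set of values, we also ensure that
\begin{equation}\label{eq:generic}
w_p(\nu)\ne0\ \text{ for all }p,\qquad
w_p(\nu)\ne w_q(\nu)\ \text{ whenever }w_p\ne w_q\text{ as polynomials.}
\end{equation}
Fix $\omega\in(0,\nu/2]$ and $\varrho\in(0,1)$ such that, in a suitable induced matrix norm,
$M(\lambda)$ has norm at most $\varrho$ on the disc
$\mathbb D=\{\lambda\in\mathbb C:|\lambda-\nu|\le\omega\}$. Constants denoted by $C$ or hidden in
$O(\cdot)$ depend only on the method, $\nu$, $\omega$ and $\varrho$.

\textbf{Query times.} Since $\zeta^\top(B\one-\one)=0$, there is a vector $\xi$ with
$(I-M)\xi=B\one-\one$ and $\zeta^\top\xi=\zeta^\top v$. If all answers equal $-1$, then
$z_n=n\one+\xi$, $n\in\Z$, solves the recursion, and its queries are
\[
\tau_{(n,i)}=n+(U\xi+A\one)_i .
\]
We call $\tau_p$ the \emph{time} of the query $p$. Different queries may share a time. The set $\TT$
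of all times is discrete and $1$-periodic. Let $\delta>0$ be its smallest gap.

\textbf{The kernel.} For $\lambda\in\mathbb D$, each polynomially bounded input on
$\Z\times\{1,\dots,s\}$ has a unique polynomially bounded two-sided forced run, given by
$y_p=\sum_qG_{pq}(\lambda)f_q$. Each $G_{pq}$ is a real polynomial and is unchanged when $p$ and $q$
are shifted by the same number of iterations. Moreover,
\begin{equation}\label{eq:decay}
|G_{pq}(\lambda)|\le C\varrho^{|\tau_p-\tau_q|}\ \text{ on }\mathbb D,\qquad
G_{pq}=0\ \text{ if }\tau_q>\tau_p+C .
\end{equation}
The input $f_q=\lambda$ produces $y_p=1$, and the input $f_q=\lambda\tau_q+1$ produces $y_p=\tau_p$.
Thus
\begin{equation}\label{eq:moments}
\lambda\sum_qG_{pq}(\lambda)=1,\qquad \lambda\sum_qG_{pq}(\lambda)\,\tau_q=\tau_p-\frac1\lambda
\qquad(\lambda\in\mathbb D).
\end{equation}
By diagonalization, the representation of the run and the bound \eqref{eq:decay} remain valid when
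$\lambda$ is replaced by a normal operator on a Euclidean space with spectrum in $\mathbb D$.

\subsection{Explicit methods overshoot}

The response to a unit step at time $\sigma\in\R$ is $S_{p,\sigma}=\sum_{q:\,\tau_q\ge\sigma}G_{pq}$.
By \eqref{eq:decay} the sum is finite, so $S_{p,\sigma}$ is a polynomial.

\begin{lemma}\label{lem:step}
There are a constant $C_0$ and a finite set $\mathcal P$ of nonconstant real polynomials with the
following property. Whenever $\tau_p>\tau_{p'}$, there is $\sigma$ with $|\sigma-\tau_p|\le C_0$ and
$S_{p,\sigma}-S_{p',\sigma}\in\mathcal P$.
\end{lemma}

\begin{proof}
By shift invariance it suffices to treat the finitely many $p=(0,i)$. As $\sigma\to-\infty$,
\eqref{eq:moments} gives $S_{p,\sigma}(\lambda)\to1/\lambda$ on $\mathbb D$. Hence $S_{p,\sigma}$ is
nonconstant for some $\sigma$. This $\sigma$ serves every $p'$ with $\tau_{p'}<\sigma-C$, since then
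$S_{p',\sigma}=0$.

Only finitely many $p'$ with $\tau_{p'}<\tau_p$ remain. For each of them
$\sum_q(G_{pq}-G_{p'q})=0$ on $\mathbb D$, so Fubini's theorem and \eqref{eq:moments} give
\[
\int_\R(S_{p,\sigma}-S_{p',\sigma})(\lambda)\,d\sigma
=\sum_q(G_{pq}-G_{p'q})(\lambda)\int_\R\big(1_{\{\sigma\le\tau_q\}}-1_{\{\sigma\le0\}}\big)d\sigma
=\frac{\tau_p-\tau_{p'}}\lambda .
\]
The right side is not constant in $\lambda$, so for some $\sigma$ the integrand is not constant
either.
\end{proof}

For $r\ge1$, let $K_r$ be the tridiagonal skew-symmetric matrix with rows and columns indexed by
$0,\dots,r$ and with subdiagonal entries $\omega/4$. Its spectral norm is at most $\omega/2$. The map
$\KK_rX=K_rX-XK_r$ on $\mathbb S^{r+1}$ is skew-adjoint for the trace inner product, with norm at
most $\omega$. Thus $\nu+\KK_r$ is normal with spectrum in $\mathbb D$. Let $E=e_0e_0^\top$.

\begin{lemma}\label{lem:overshoot}
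If $P$ is a real polynomial of degree $r\ge1$, then the symmetric matrix $P(\nu+\KK_r)E$ has a
negative eigenvalue.
\end{lemma}

\begin{proof}
We have $\KK_r^lE=\sum_{j=0}^l\binom lj(K_r^je_0)(K_r^{l-j}e_0)^\top$, and $K_r^je_0$ is supported
on $\{0,\dots,j\}$. So the $(i,i')$ entry of $\KK_r^lE$ vanishes when $i+i'>l$, and the $(r,0)$
entry of $\KK_r^rE$ is $(\omega/4)^r$. Consequently $Q=P(\nu+\KK_r)E$ has $Q_{rr}=0$ and
$Q_{r0}\ne0$. Its principal minor on $\{0,r\}$ is negative.
\end{proof}

Since $\mathcal P$ is finite, there is $\eta>0$ such that for every $P\in\mathcal P$ this matrix has
an eigenvalue at most $-\eta$.

\subsection{A periodic run that expands distances}

Let $N$ be a large integer, $\theta=2\pi/N$ and $\eps=\delta/12$. Consider the chordal distance on a
circle of length $N$,
\[
\dd(\tau,\tau')=\frac2\theta\Big|\sin\frac{\theta(\tau-\tau')}2\Big| .
\]
Its nonzero values on $\TT\times\TT$ are at least $2\delta/\pi$.

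We build one matrix block for each of the finitely many pairs $(p,p')$ with $0\le\tau_p<N$ and
$0<\tau_p-\tau_{p'}\le N/2$. Take $\sigma$ and $P=S_{p,\sigma}-S_{p',\sigma}$ from
Lemma~\ref{lem:step}, and let $r=\deg P$ and $\bar\tau=(\tau_p+\tau_{p'})/2$. Let $g$ be the
$N$-periodic function that equals $1_{\{\tau\ge\sigma\}}$ on the window
$(\bar\tau-N/2,\bar\tau+N/2]$. Define
\[
F(\tau)=\theta^{-1}\sin\big(\theta(\tau-\bar\tau)\big),\qquad
H^{pp'}(\tau)=F(\tau)I-\eps g(\tau)E\in\mathbb S^{r+1}.
\]
Let $(Y^{pp'}_q)_q$ be the bounded two-sided forced run with parameter $\nu+\KK_r$ and input
$\nu H^{pp'}(\tau_q)$. It has period $N$ in the iteration index.

\begin{lemma}\label{lem:block}
For all sufficiently large $N$ and every such pair $(p,p')$:
\begin{enumerate}
\item[(a)] $\|H^{pp'}(\tau)-H^{pp'}(\tau')\|\le\dd(\tau,\tau')$ for all $\tau,\tau'\in\TT$;
\item[(b)] $\|Y^{pp'}_p-Y^{pp'}_{p'}\|>\dd(\tau_p,\tau_{p'})$.
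\end{enumerate}
\end{lemma}

\begin{proof}
(a) The matrix $H^{pp'}$ is diagonal, with entries $F$ and $F-\eps g$. By periodicity we may take
$\tau>\tau'$ in the window. With $x=\theta(\tau-\bar\tau)$ and $y=\theta(\tau'-\bar\tau)$,
\[
F(\tau)-F(\tau')=\dd(\tau,\tau')\cos\frac{x+y}2 .
\]
This settles the entry $F$, and also $F-\eps g$ when $g(\tau)=g(\tau')$. In the remaining case
$-\pi<y<\theta(\sigma-\bar\tau)\le x\le\pi$. For large $N$ we have
$|\theta(\sigma-\bar\tau)|\le\pi/2+\theta C_0\le2\pi/3$. Then $|x+y|/2\le5\pi/6$, and the cosine is
at least $-\sqrt3/2$. So the increment of $F-\eps g$ lies between
$-\frac{\sqrt3}2\dd(\tau,\tau')-\eps$ and $\dd(\tau,\tau')$. The claim follows from
$\eps\le(1-\frac{\sqrt3}2)\frac{2\delta}\pi$.

(b) Since $\KK_rI=0$,
\[
Y^{pp'}_p-Y^{pp'}_{p'}=\Big(\nu\sum_q(G_{pq}-G_{p'q})(\nu)F(\tau_q)\Big)I
-\eps\nu\sum_qg(\tau_q)\,(G_{pq}-G_{p'q})(\nu+\KK_r)E .
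\]
As $|F''|\le\theta$, Taylor's formula with \eqref{eq:decay} and \eqref{eq:moments} gives
\begin{equation}\label{eq:taylor}
\nu\sum_qG_{pq}(\nu)F(\tau_q)=F(\tau_p)-F'(\tau_p)/\nu+O(\theta),
\end{equation}
and likewise for $p'$. By symmetry about $\bar\tau$ we have $F'(\tau_p)=F'(\tau_{p'})$. The
coefficient of $I$ is therefore $\dd(\tau_p,\tau_{p'})+O(\theta)$.

In the second sum, $g(\tau_q)$ differs from $1_{\{\tau_q\ge\sigma\}}$ only outside the window. Such
times are at distance at least $N/4$ from both $\tau_p$ and $\tau_{p'}$. By \eqref{eq:decay}, the sum
equals $P(\nu+\KK_r)E+O(\varrho^{N/4})$. Hence the largest eigenvalue of $Y^{pp'}_p-Y^{pp'}_{p'}$ is
at least
\[
\dd(\tau_p,\tau_{p'})+\eps\nu\eta-O(1/N).
\]
The constants depend on neither the pair nor $N$, which proves (b).
\end{proof}

Add two $1\times1$ blocks, each with skew-symmetric matrix $0$, in which the role of $H^{pp'}(\tau)$
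is played by $\theta^{-1}\sin\theta\tau$ and $\theta^{-1}\cos\theta\tau$. They also satisfy (a). Let
$H(\tau)$, $Y_p$ and $K$ be the direct sums over all blocks, and put $\KK X=KX-XK$. Then $(Y_p)$ is
a periodic forced run with parameter $\nu+\KK$ and input $\nu H(\tau_p)$.

By the computation \eqref{eq:taylor}, the answers in the two added blocks are
$-\cos\theta\tau_p+O(\theta)$ and $\sin\theta\tau_p+O(\theta)$. We now fix $N$ so large that
Lemma~\ref{lem:block} holds and
\begin{equation}\label{eq:answers}
\norm{(\nu+\KK)Y_p-\nu H(\tau_p)}\ge\tfrac12\qquad\text{for all }p .
\end{equation}

Any two queries with $\dd(\tau_p,\tau_q)>0$ become one of our pairs after shifting each by a
multiple of $N$ iterations and possibly swapping them. There are finitely many pairs and
inequality (b) is strict. So for some $\kappa_1\in(0,1)$,
\begin{equation}\label{eq:contract}
\norm{H(\tau_p)-H(\tau_q)}\le\dd(\tau_p,\tau_q)\le\kappa_1\norm{Y_p-Y_q}\qquad\text{for all }p,q .
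\end{equation}
In particular, the periodic run is not constant.

\subsection{Reaching the cycle from the prescribed initialization}

We now consider one-sided runs, indexed by $\ast$ and by the pairs $(n,i)$ with $n\ge0$.
Differentiating the recursion at $\lambda=0$ shows that $-w_p'(0)$ is the $p$-th query of the scalar
run from the initial point $0$ with all answers equal to $-1$. The state of that run differs from
$n\one+\xi$ by $M^n(v-\xi)$, which tends to $0$ because $\zeta^\top(v-\xi)=0$.

Let $\hat\tau_p$ be the point of $\TT$ nearest to $-w_p'(0)$, with ties broken downward, and put
$H_p=H(\hat\tau_p)$. Then $\hat\tau_p=\tau_p$ for all but finitely many $p$. Since $H_p$ is
determined by the polynomial $w_p$, \eqref{eq:generic} gives
\begin{equation}\label{eq:separate}
H_p\ne H_q\quad\Longrightarrow\quad w_p(\nu)\ne w_q(\nu).
\end{equation}
The matrices $H_p$ take finitely many values. Let $h_0>0$ be the least distance between two distinct
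values.

Let $(\tilde Y_p)$ be the forced run from the initial point $0$ with parameter $\nu+\KK$ and input
$\nu H_p$. Its input eventually agrees with that of $(Y_p)$, so $\tilde Y_p-Y_p\to0$. Append a last
$1\times1$ block, with zero input and initial value $W>0$:
\[
X_p=\tilde Y_p\oplus Ww_p(\nu).
\]
Extend $H_p$ and $K$ by zero to this block, and let $D$ be the resulting matrix size.

\begin{lemma}\label{lem:transient}
Let $\kappa_2\in(\kappa_1,1)$. If $W$ is large enough, then
$\norm{H_p-H_q}\le\kappa_2\norm{X_p-X_q}$ for all $p,q$.
\end{lemma}

\begin{proof}
Only pairs with $\norm{H_p-H_q}\ge h_0$ matter. By \eqref{eq:contract} and $\tilde Y_p-Y_p\to0$,
there is a finite set $\mathcal I_0$, independent of $W$, such that the inequality holds when
$p,q\notin\mathcal I_0$. For $p\in\mathcal I_0$, the infimum of $|w_p(\nu)-w_q(\nu)|$ over
$\{q:H_q\ne H_p\}$ is positive. Indeed, each term is positive by \eqref{eq:separate}, and
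$w_q(\nu)\to0\ne w_p(\nu)$ as $q\to\infty$. Since the $H_p$ are bounded, for large $W$ the last block
alone gives the inequality for all remaining pairs.
\end{proof}

The answers $(\nu+\KK)X_p-\nu H_p$ have the nonzero last diagonal entry $\nu Ww_p(\nu)$. By
\eqref{eq:answers}, the lower limit of their norms is at least $1/2$. Therefore
\begin{equation}\label{eq:inf}
\inf_p\norm{(\nu+\KK)X_p-\nu H_p}>0 .
\end{equation}

\subsection{Construction of the operator}

Choose $r_0\in(0,h_0/4)$ so small that $\kappa:=\kappa_2/(1-4r_0/h_0)<1$. Define $T=H_p$ on the ball
of radius $2r_0$ around $X_p$ in $\mathbb S^D$, for every $p$. If $H_p\ne H_q$, then
$\norm{X_p-X_q}\ge h_0$, so points in the two balls are at distance at least
$(1-4r_0/h_0)\norm{X_p-X_q}$. By Lemma~\ref{lem:transient}, $T$ is well defined and
$\kappa$-Lipschitz.

The values of $T$ are diagonal matrices, and the spectral norm of a diagonal matrix is its largest
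absolute entry. Applying McShane's theorem to each diagonal entry thus extends $T$ to a
$\kappa$-Lipschitz map on $\mathbb S^D$. Convolve it with a smooth probability density supported in
the ball of radius $r_0$. The result, again called $T$, is $C^\infty$ and $\kappa$-Lipschitz, and it
equals $H_p$ on the ball of radius $r_0$ around $X_p$. Set
\[
V(X)=(\nu+\KK)X-\nu T(X).
\]

\textbf{Proof of (i).} The operator $V$ is Lipschitz with constant at most $2\nu+\omega\le L$. The
maps $e^{t\KK}:X\mapsto e^{tK}Xe^{-tK}$ are isometries. So for $h\ge0$ the map
$(\Id+h\KK)^{-1}=\int_0^\infty e^{-t}e^{-th\KK}dt$ is nonexpansive. With $Z=X-X'$ this gives
\[
\norm{Z+h\big(V(X)-V(X')\big)}\ge\norm{(1+h\nu)Z+h\KK Z}-h\nu\kappa\norm Z
\ge\big(1+h\nu(1-\kappa)\big)\norm Z .
\]
Hence $V$ is strongly monotone. Its zeros are the fixed points of the contraction
$\nu(\nu+\KK)^{-1}T$, so there is exactly one. In the Schatten norm with exponent $\mathsf p$, the
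maps $e^{t\KK}$ are again isometries, $\KK$ has norm at most $\omega$, and $T$ is
$D^{1/\mathsf p}\kappa$-Lipschitz. The same argument applies once $D^{1/\mathsf p}\kappa<1$.

\textbf{Proof of (ii).} Start the method at $\vz_0=X_\ast+Z$. The linear maps $w_p(\nu+\KK)$ on
$\mathbb S^D$ are uniformly bounded and tend to zero, because $\nu+\KK$ is normal with spectrum in
$\mathbb D$. Take $Z$ so small that $\norm{w_p(\nu+\KK)Z}<r_0$ for all $p$. By induction over the
queries, the $p$-th query is $X_p+w_p(\nu+\KK)Z$, and $T$ takes the value $H_p$ there. So the queries
approach the periodic sequence $Y_p\oplus0$. After shrinking the neighborhood of $Z=0$ if necessary,
\eqref{eq:inf} shows that their residuals are bounded away from zero. \qed

\section{Convergence analysis in the $\ell_1$ and $\ell_\infty$ norms}\label{app:linfty}

\subsection{Proof of Theorem \ref{thm:ogda}: Last-iterate rate of OGDA}

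We use the following result \cite[Theorem 1 and (13)]{CSV}. If $S$ is a nonexpansive map on a normed
space with fixed point $x^\star$, and $x_{n+1}=(1-\alpha)x_n+\alpha Sx_n$ with $\alpha\in(0,1)$, then
\[
\norm{x_n-Sx_n}\le\frac{2\norm{x_0-x^\star}}{\sqrt{\pi n\alpha(1-\alpha)}} .
\]
Equip pairs with the norm $\max\{\norm\vz,\norm\vu\}$, and let
\[
S(\vz,\vu)=\Big(\tfrac13\big(\vz-8\gamma V(\vz)\big)+\tfrac23\vu,\ \ \tfrac23\vz+\tfrac13\vu\Big).
\]
This map is nonexpansive and fixes $x^\star=(\vz^\star,\vz^\star)$. With $x_n=(\vz_n,\vu_n)$, the
iteration \eqref{eq:ogdas} reads $x_{n+1}=\frac14x_n+\frac34Sx_n$. Hence
\[
\norm{x_{n+1}-x_n}\le\frac{6\norm{x_0-x^\star}}{\sqrt{3\pi n}}\le\frac{2\norm{x_0-x^\star}}{\sqrt n}.
\]
Nonexpansiveness gives $8\gamma\norm{V(\vz_0)}\le2\norm{\vz_0-\vz^\star}$. Since
$\vu_0=\vz_0+2\gamma V(\vz_0)$, we get $\norm{x_0-x^\star}\le\frac32\norm{\vz_0-\vz^\star}$. The rate
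now follows from $-2\gamma V(\vz_n)=(\vz_{n+1}-\vz_n)+(\vu_{n+1}-\vu_n)$.

For the last assertion, let $V$ be monotone and $L$-Lipschitz. Wherever $V$ is differentiable,
Definition~\ref{def:monotone} gives $\norm{(I+hJ)^{-1}}\le1$, and so $\norm{I-hJ}\le1+O(h^2)$. That
is, $-J$ has nonpositive logarithmic norm almost everywhere. In a diagonally weighted $\ell_1$ or
$\ell_\infty$ norm, this implies that $\Id-hV$ is nonexpansive for $0<h\le1/L$
\cite[Lemmas 14 and 19(ii)]{DJPB}. \qed

\subsection{Proof of Theorem \ref{thm:eg}: Logarithmic lower bound for EG}

Let $k=\min\{\gamma L/2,1/4\}$ and $r=1-k+k^2$. We construct $V=(k/\gamma)(\Id-T)$ with $T$
nonexpansive in $\ell_\infty$. Any such $V$ is monotone and $L$-Lipschitz.

Number the queries $p=0,\dots,2N+1$, so that query $2n$ is $\vz_n$ and query $2n+1$ is
$\vz_n-\gamma V(\vz_n)$. In a single coordinate, let $X_p$ be the $p$-th query and let $f_p$ be the
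value returned by $T$. Then \eqref{eq:eg} reads
\begin{equation}\label{eq:egrec}
X_{2n+1}=(1-k)X_{2n}+kf_{2n},\qquad X_{2n+2}=rX_{2n}-k^2f_{2n}+kf_{2n+1}.
\end{equation}
Unrolling the recursion gives
\begin{equation}\label{eq:egweights}
X_p=g_pX_0+\sum_{q<p}G_{pq}f_q,\qquad g_p+\sum_{q<p}G_{pq}=1,\quad
|g_p|\le r^{p/2},\quad|G_{pq}|\le r^{(p-q)/2}.
\end{equation}

\textbf{A reference run.} Put $\rho=1/N$ and $h=k\rho$, and define
\[
x_{2n}=-h^{-1}(1-h+h^2)^n,\qquad x_{2n+1}=(1-h)x_{2n},\qquad \phi_p=(1-\rho)x_p .
\]
Then $X_p=x_p$ and $f_p=\phi_p$ satisfy \eqref{eq:egrec}. Call $l(p)=\lceil p/2\rceil$ the
\emph{level} of $p$, and call two distinct queries of the same level \emph{twins}. For $n\le N$ we
have $x_{2n+1}-x_{2n}=(1-h+h^2)^n\in[3/4,1]$ and $x_{2n+2}-x_{2n+1}\in[-h,0]$. Since $N\ge8$, it
follows that
\begin{equation}\label{eq:levels}
\tfrac12\le\frac{\phi_p-\phi_q}{l(p)-l(q)}\le1\ \text{ if }l(p)\ne l(q),\qquad
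|\phi_p-\phi_q|\le h\le\tfrac k8\ \text{ for twins.}
\end{equation}

\textbf{Target distances.} Let $\eps\in(0,1/6]$ satisfy $e^{4\eps}\le r^{-1/2}$. One more smallness
condition, depending only on $k$, is imposed below. Define
\[
\psi(\Delta)=\frac1{1+\rho\cosh\eps\Delta},\qquad\chi=1-\psi,\qquad
\Psi(\Delta)=\int_0^\Delta\psi .
\]
The function $\psi$ is even and decreases on $[0,\infty)$, and $|\psi'|\le\eps\psi\chi$. In
particular, $\log\psi$ and $\log\chi$ are $\eps$-Lipschitz. Furthermore,
\begin{equation}\label{eq:psi}
\chi\le2\rho\ \text{ on }[-6,6],\qquad
\Psi(\infty)\le\int_0^\infty\frac{d\Delta}{1+\frac\rho2e^{\eps\Delta}}=\frac{\log(1+2N)}\eps .
\end{equation}
Set $\dd_{pq}=k/4$ for twins, and $\dd_{pq}=\Psi(|\phi_p-\phi_q|)$ for queries of different levels.
In the latter case $\dd_{pq}\ge\Psi(1/2)\ge1/4$. Call a scalar input $(f_q)$ \emph{admissible} if
$|f_p-f_q|\le\dd_{pq}$ for all $p\ne q$. Let $\bar B=\Psi(\infty)+1$.

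\begin{lemma}\label{lem:witness}
Suppose that $\eps$ is small enough in terms of $k$. For every pair $p\ne p'$ there are an admissible
input and an initial value $X_0$, all in $[-\bar B,\bar B]$, such that the solution of
\eqref{eq:egrec} satisfies $|X_p-X_{p'}|\ge\dd_{pp'}$.
\end{lemma}

\begin{proof}
For twins $2n+1$ and $2n+2$, take $X_0=0$, and let the input be $1/4$ at the two twins and $0$
elsewhere. It is admissible, and it gives $X_{2n+1}=0$ and $X_{2n+2}=k/4$.

Now let $l(p)>l(p')$. Put $\Delta=\phi_p-\phi_{p'}\ge1/2$, $\bar\phi=(\phi_p+\phi_{p'})/2$, and
\[
F(x)=\tfrac12\Psi\big(2(x-\bar\phi)\big).
\]
The derivative $F'$ is positive, symmetric about $\bar\phi$, and decreasing away from $\bar\phi$.
Among intervals of a given length, its integral is therefore largest on the one centered at
$\bar\phi$. Thus
\begin{equation}\label{eq:modulus}
|F(x)-F(x')|\le\Psi(|x-x'|)\le|x-x'|,\qquad F(\phi_p)-F(\phi_{p'})=\dd_{pp'} .
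\end{equation}
By \eqref{eq:levels}, the input $f_q=F(\phi_q)$ is admissible. Take $X_0=F(x_0)$.

We have $F'(\phi_p)=\psi(\Delta)$ and
$|F''(\phi_p+s)|=2|\psi'(\Delta+2s)|\le2\eps\psi(\Delta)\chi(\Delta)e^{4\eps|s|}$. Hence
\[
|F(\phi_p+s)-F(\phi_p)-\psi(\Delta)s|\le\eps\,\psi(\Delta)\chi(\Delta)\,s^2r^{-|s|/2}.
\]
Insert this expansion in \eqref{eq:egweights}. By the reference run, the linear terms add up to
$\psi(\Delta)(x_p-\phi_p)$. By \eqref{eq:levels} and $|x_0-\phi_0|=1/k$, the displacements satisfy
$|\phi_q-\phi_p|\le(p-q)/2+1$ and $|x_0-\phi_p|\le p/2+1+1/k$. The weighted remainders are therefore
summable, and
\[
\big|X_p-F(\phi_p)-\psi(\Delta)(x_p-\phi_p)\big|\le\tfrac12C_1\eps\,\psi(\Delta)\chi(\Delta),
\]
where $C_1$ depends only on $k$. The same estimate holds for $p'$, since $\psi$ and $\chi$ are even.
Using $x_q-\phi_q=\frac\rho{1-\rho}\phi_q$ and $\Delta\ge1/2$, we obtain
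\begin{equation}\label{eq:balance}
X_p-X_{p'}\ge\dd_{pp'}+\psi(\Delta)\Big(\frac\rho2-C_1\eps\,\chi(\Delta)\Big).
\end{equation}
We now require $C_1\eps\le k^3/64$.

\emph{Case 1: $\chi(\Delta)\le8\rho$.} The bracket in \eqref{eq:balance} is nonnegative, and we are
done.

\emph{Case 2: $\chi(\Delta)>8\rho$.} By \eqref{eq:psi} we have $\Delta>6$, so $l(p)-l(p')\ge7$. Let
$j=2\lfloor p/2\rfloor-2$. Then $l(j)\in\{l(p)-2,\,l(p)-1\}$, so that $p'<j<p$ and
$\phi_j\ge\phi_p-2$. With $e=k\chi(\Delta)/32$, replace the input by
\[
f_j=F(\phi_j)-e,\qquad f_q=F\big(\min\{\phi_q,\phi_j+2\}\big)\quad(q\ne j).
\]
For $q<p$ we have $l(q)\le l(j)+2$, and hence $\phi_q\le\phi_j+2$. So among the inputs before $p$,
only $f_j$ has changed. Thus $X_{p'}$ is unchanged, while by \eqref{eq:egrec} the value $X_p$
increases by at least
\[
(1-k)k^2e\ge k^3\chi(\Delta)/64\ge C_1\eps\,\chi(\Delta).
\]
Together with \eqref{eq:balance}, this gives $X_p-X_{p'}\ge\dd_{pp'}$.

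It remains to check admissibility. For pairs not involving $j$ it follows from \eqref{eq:modulus},
because truncation does not increase distances. For the twin $q$ of $j$ we have
$|f_j-f_q|\le h+e\le k/4$. If $l(q)<l(j)$, then $-e\le f_j-f_q\le\dd_{jq}$, and
$e\le1/4\le\dd_{jq}$. If $l(q)>l(j)$, put $s=\min\{\phi_q-\phi_j,2\}\in[1/2,2]$. Since
$2(\phi_j-\bar\phi)\ge\Delta-4>0$,
\[
0\le f_q-f_j\le s\,\psi(\Delta-4)+e,\qquad\text{while}\qquad\dd_{jq}\ge\Psi(s)\ge s(1-2\rho).
\]
So it suffices that $e\le s\big(\chi(\Delta-4)-2\rho\big)$. We have
$\chi(\Delta-4)\ge\exp(-4\eps)\chi(\Delta)\ge\chi(\Delta)/2$ and $2\rho<\chi(\Delta)/4$. The right
side is therefore at least $\chi(\Delta)/8$, which exceeds $e$.
\end{proof}

\textbf{Conclusion.} Let $d=\binom{2N+2}2$, and use the scalar runs of Lemma~\ref{lem:witness} as the
$d$ coordinates of vectors $\bm X_p$ and $\bm f_p$. For all $p\ne q$,
\[
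\norm{\bm f_p-\bm f_q}_\infty\le\dd_{pq}\le\norm{\bm X_p-\bm X_q}_\infty .
\]
Apply McShane's theorem to each coordinate of $\bm X_p\mapsto\bm f_p$, and truncate the values to
$[-\bar B,\bar B]$. This gives a nonexpansive map $T:\R^d\to[-\bar B,\bar B]^d$ with
$T(\bm X_p)=\bm f_p$. By Brouwer's theorem it has a fixed point $\vz^\star$ in that cube, and
$V(\vz^\star)=0$.

Started at $\vz_0=\bm X_0$, the method \eqref{eq:eg} makes exactly the queries $\bm X_p$. For
$0\le n\le N$ we conclude that
\[
\gamma\norm{V(\vz_n)}_\infty=\norm{\bm X_{2n+1}-\bm X_{2n}}_\infty\ge\tfrac14,\qquad
\norm{\vz_0-\vz^\star}_\infty\le2\bar B\le2+\frac2\eps\log(1+2N).
\]
In particular $\vz_0\ne\vz^\star$. Since $\eps$ depends only on $k$, and $k$ only on $\gamma L$, the
theorem follows. \qed

\end{document}
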